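# Sharp Cost of Longer Chains in Contrastive Divergence with Annealed Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Wu and Wong bounded the error of annealed contrastive divergence (CD) by a quantity that decreases with the number $m$ of MCMC transitions. We ask whether the error itself decreases. Let $\Sigma_m$ be the asymptotic covariance of CD-$m$ in an exponential family, when the number of iterations tends to infinity before the sample size does. For every $m<m'$, the longer chain can estimate a parameter less accurately. However, for random-scan Gibbs sampling and all other positive samplers, $\Sigma_{m'}\preceq(1+\gamma_*)\Sigma_m$ with a sharp universal constant $0.031<\gamma_*<1/32$, whatever the model, its dimension and the spectral gap. We also find the sharp constant for each pair $(m,m')$. Among random chain lengths, geometric compounding is the only change that never hurts, and it is safe even for non-reversible samplers. Finally, we list all fully-visible Boltzmann Machines in which $m$ has no effect on $\Sigma_m$.

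## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from the member $p_{\theta^*}$ of an exponential family
$$p_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad\theta\in\Theta\subset\mathbb R^d .$$
Hinton's Contrastive Divergence [1] estimates $\theta^*$ without evaluating $\Lambda$. It moves each $X_i$ to a point $X_i^{(m)}$ by $m$ transitions of a kernel $k_\theta$ that preserves $p_\theta$, and iterates
$$g_{\rm cd}(\theta)=\frac1n\sum_{i=1}^n\big[\phi(X_i)-\phi(X_i^{(m)})\big],\qquad\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta_t\,g_{\rm cd}(\theta_t)\big).\tag{1}$$
Here $\Pi_\Theta$ is the Euclidean projection, and fresh chains are run at each iteration.

Jiang, Wu and Wong [2] studied annealed learning rates $\eta_t$ through the error
$$\delta_n=\limsup_{t\to\infty}\|\bar\theta_t-\theta^*\|,\qquad\bar\theta_t=\sum_{s\le t}\eta_s\theta_s\Big/\sum_{s\le t}\eta_s .$$
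For large $m$ they bound $\delta_n$ by roughly $n^{-1/3}$ times a coefficient that decreases in $m$. Yet their experiment on a two-unit Boltzmann Machine shows no significant difference between $m=2$ and $m=4$. The bound and the experiment together suggest three questions.

- Can a longer chain make the limit of CD less accurate? If so, by how much?
- Is there a way of lengthening the chain that is never harmful?
- In which models does the chain length make no difference?

Later work has improved the upper bounds. The analysis for a fixed learning rate appeared in [3]. Glaser, Huang and Gretton [4] obtained the rate $n^{-1/2}$ for online CD and nearly that rate for offline CD. They also showed that averaged online CD comes within a factor 4 of the Cramér–Rao bound when $m$ is of order $\log n$. These results need $m$ to be large compared with the relaxation time, and they do not compare the actual errors at two chain lengths. It is also known that the bias of $g_{\rm cd}$ vanishes as $m\to\infty$ [5], and its Monte Carlo variance has been observed to grow with $m$ [6]. Annealing removes the Monte Carlo noise, so the loss studied here has a different origin.

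One might expect that longer chains always help. Gibbs CD-1 follows the pseudo-likelihood gradient [7], CD-$\infty$ follows the likelihood gradient, and larger blocks are known to improve pseudo-likelihood in the Loewner order [8, 9]. We show that the analogous statement for CD is false for every pair of lengths, but never by more than $1/32$ of the variance. We also answer the other two questions. For the third, the closest result we know is the closure condition of Mardia et al. [10], which is sufficient for composite likelihood to reproduce the MLE.

The limit of CD is governed by a time-invariance estimating equation in the sense of Baddeley [11]. Its covariance has the algebraic form of weighted least squares with wrong weights. In that subject, Kruskal [12] characterized full efficiency by an invariant subspace, and Szroeter [13] compared suboptimal weights with constant ones. Bryan, Zhou and Li [14] characterized the weights that beat constant ones in determinant and in trace, and noted that adding a multiple of the identity to the working covariance preserves this property. Our Theorem 2.3 is a relative of [12, 14]. Theorems 2.1 and 2.2 control every direction at once and, to our knowledge, are new.

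Section 2 states the assumptions and results. Section 3 identifies the limit of CD, and Section 4 compares two such limits. Sections 5 and 6 analyze the constant and construct extremal models. Section 7 proves the main theorems, and Section 8 treats Boltzmann Machines.

## 2 Main Results

Write $K_\theta$ for the Markov operator of $k_\theta$, and put $K=K_{\theta^*}$. We make the following assumptions.

- **(A1)** $\phi$ is bounded.
- **(A2)** $\Theta$ is compact and convex, with $\theta^*$ in its interior.
- **(A3)** The Fisher information $\mathcal I=\mathrm{Cov}_{\theta^*}\phi(X)$ is positive definite.
- **(A4)** For some $\zeta$ and all bounded $f$, $\sup|K_\theta f-K_{\theta'}f|\le\zeta\|\theta-\theta'\|\sup|f|$.
- **(A5)** For some $\alpha<1$, each $K_\theta$ has norm at most $\alpha$ on the mean-zero functions in $\mathcal L_2(p_\theta)$.
- **(A6)** $\eta_t>0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

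These are essentially the assumptions of [2], except that we handle the boundary by projection, as in [3, 4]. No lower bound on $m$ is imposed. For fixed chain lengths we need one more assumption.

- **(A7)** $K$ is self-adjoint and positive semi-definite on $\mathcal L_2(p_{\theta^*})$.

Every random-scan Gibbs sampler satisfies (A7), because it is an average of conditional expectations. So does every lazy reversible sampler. For a positive density on a finite cube, random-scan Gibbs also satisfies (A4) and (A5), by smoothness, irreducibility and compactness. Below, "the Gibbs sampler" updates one uniformly chosen coordinate per transition.

We also allow random chain lengths. A *length law* is a distribution $\nu$ on $\{1,2,\dots\}$ with finite mean, and $G_\nu$ denotes its generating function. CD-$\nu$ draws the length of every chain in (1) independently from $\nu$. The subscript $m$ stands for the point mass at $m$.

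Lemma 3.2 provides a statistic $\tilde\theta_n$ and an explicit matrix $\Sigma_\nu$ such that $\sqrt n(\tilde\theta_n-\theta^*)\Rightarrow N(0,\Sigma_\nu)$, and all limit points of $\theta_t$ and $\bar\theta_t$ lie within $o_P(n^{-1/2})$ of $\tilde\theta_n$. In particular,
$$\sqrt n\,\delta_n\Rightarrow\|N(0,\Sigma_\nu)\|.\tag{2}$$

To state the sharp constant, define for $0\le\tau<1$ and $0<s\le\infty$
$$w_\tau(s)=\frac1{(1-\tau)(1-e^{-s})},\qquad r_\tau(s)=\frac1{1-\tau}\Big(\frac1{1-e^{-s}}-\frac\tau{1-e^{-\tau s}}\Big),$$
where the last fraction means $1/s$ when $\tau=0$. Put
$$\gamma(\tau)=\min_{2\le b\le4}\ \max_{0<s\le\infty}\ \frac{(b\,r_\tau(s)-2)^2}{4(b\,w_\tau(s)-1)},\qquad\gamma_*=\gamma(0).\tag{3}$$

**Theorem 2.1.** *Assume (A1)–(A7). For all $m<m'$,*
$$\Sigma_{m'}\preceq\big(1+\gamma(m/m')\big)\,\Sigma_m .$$
*For no pair $m<m'$ can this constant be lowered, even among two-parameter families on binary cubes with the Gibbs sampler. Moreover,*
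$$0<\gamma(m/m')\le(1-m/m')\gamma_*,\qquad\sup_{m<m'}\gamma(m/m')=\gamma_*,\qquad0.031<\gamma_*<\tfrac1{32}.$$

Thus extra transitions can raise the variance of a linear combination of the parameters by about $3.1\%$, and by no more. By (2) and Anderson's inequality [15], they raise no limiting quantile of $\sqrt n\,\delta_n$ by more than $1.6\%$. Numerically, the worst variance loss from doubling the length is $\gamma(1/2)\approx1.0\%$. Section 3 shows that the possible gain is unbounded, and that without (A7) the loss is unbounded too.

Call $\nu'$ a *geometric compound* of $\nu$ if it is the total length obtained by running independent blocks with length law $\nu$, and stopping after each block with a fixed probability $\tau\in(0,1]$.

**Theorem 2.2.** *Assume (A1)–(A6).*

1. *If $\nu'$ is a geometric compound of $\nu$, then $\Sigma_{\nu'}\preceq\Sigma_\nu$.*
2. *If $\Sigma_{\nu'}\preceq\Sigma_\nu$ for every family on a binary cube with the Gibbs sampler, then $\nu'$ is a geometric compound of $\nu$.*
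3. *If (A7) holds and $\nu$ is geometric with mean $m$, then $\Sigma_\nu\preceq\frac87\Sigma_m$.*

With geometric lengths, therefore, raising the mean never hurts any parameter. This includes Metropolis and systematic-scan samplers. The geometric laws are also the only length laws that are never worse than CD-1.

**Theorem 2.3.** *Assume (A1)–(A7). If $K$ maps $\mathrm{span}\{1,\phi_1,\dots,\phi_d\}$ into itself, then $\Sigma_m=\mathcal I^{-1}$ for all $m$. Otherwise $\det\Sigma_m$ is strictly decreasing in $m$.*

So a tie between any two chain lengths forces CD-1 to be fully efficient. Theorem 8.1 determines when this happens in a Boltzmann Machine.

## 3 Limit of CD and Its Influence Function

Let $\mathcal H$ be the real Hilbert space of mean-zero functions in $\mathcal L_2(p_{\theta^*})$. Define $\Phi:\mathbb R^d\to\mathcal H$ by $\Phi v=v\cdot(\phi-\mathbb E_{\theta^*}\phi)$, and let $V$ be its range. Then $\Phi^*\Phi=\mathcal I$. On $\mathcal H$ put
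$$L_\nu=I-G_\nu(K),\qquad\Omega_\nu=L_\nu^{-1},\qquad A_\nu=\Phi^*L_\nu^*\Phi .$$
By (A5), $\|G_\nu(K)\|\le\alpha$. Hence $\Omega_\nu$ exists and $v^TA_\nu v\ge(1-\alpha)v^T\mathcal Iv$. Define
$$\Sigma_\nu=A_\nu^{-1}\,\Phi^*L_\nu^*L_\nu\Phi\,A_\nu^{-T}.\tag{4}$$

With $Q_\theta=G_\nu(K_\theta)$, the mean of $g_{\rm cd}(\theta)$ given the data is
$$F_n(\theta)=\frac1n\sum_{i=1}^n(I-Q_\theta)\phi(X_i).$$
Let $F=\mathbb EF_n$. The next two lemmas are preparatory. Since [2–4] cover only large $m$, we prove them in the Appendix.

**Lemma 3.1.** *Under (A1)–(A5), $F(\theta)=-A_\nu(\theta-\theta^*)+\mathcal O(\|\theta-\theta^*\|^2)$. There is $a>0$ such that $v^TA_\nu v\ge a\|v\|^2$ for all $v$, and $(\theta-\theta^*)\cdot F(\theta)\le-a\|\theta-\theta^*\|^2$ on $\Theta$.*

**Lemma 3.2.** *Assume (A1)–(A6) and put $\tilde\theta_n=\theta^*+A_\nu^{-1}F_n(\theta^*)$. Then $\sqrt n(\tilde\theta_n-\theta^*)\Rightarrow N(0,\Sigma_\nu)$, and $\sqrt n\limsup_{t}\|\theta_t-\tilde\theta_n\|\to0$ in probability. The same holds with $\bar\theta_t$ in place of $\theta_t$.*

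We will use (4) mainly in the following form.

**Lemma 3.3.** *For each $u\in\mathbb R^d$ there is exactly one $\psi\in\mathcal H$ with*
$$\Phi^*\psi=u,\qquad\Omega_\nu\psi\in V,\tag{5}$$
*and it satisfies $\|\psi\|^2=u^T\Sigma_\nu u$.*

*Proof.* The second condition says that $\psi=L_\nu\Phi v$ for some $v$. The first then reads $A_\nu^Tv=u$. Substitute $v=A_\nu^{-T}u$ and compare with (4). ∎

We call $\psi$ the *influence function* of $u$ under $\nu$.

Two one-parameter examples put Theorem 2.1 in context. In both, the carrier is uniform and $\theta^*=0$.

First take the Gibbs sampler on $\{\pm1\}^p$. The parity $x_1\cdots x_k$ is a unit eigenfunction of $K$ with eigenvalue $1-k/p$. For $\phi=x_1+p^{-1/2}x_1\cdots x_p$, formula (4) gives $\Sigma_m\sim p/(m+1)^2$ as $p\to\infty$, while $\mathcal I\to1$. So both estimates in Theorem 2.1 can be far from efficient, and the gain from a longer chain can be arbitrarily large.

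Next take $\phi=x_1+\sqrt\epsilon\,x_2$ on $\{\pm1\}^2$. Use the Metropolis sampler whose proposal flips $x_1$ with probability $1-\epsilon/2$ and independently redraws $x_2$ uniformly. Then $Kx_1=-(1-\epsilon)x_1$ and $Kx_2=0$. As $\epsilon\to0$, (4) gives $\Sigma_1\to1$ and $\Sigma_2\sim1/(9\epsilon)$. Hence reversibility alone cannot replace (A7).

## 4 Comparison of Two Length Laws

Fix length laws $\nu,\nu'$ and abbreviate $\Omega=\Omega_\nu$, $\Omega'=\Omega_{\nu'}$. Under (A7) these operators are $\omega(K)$ and $\omega'(K)$, where
$$\omega=\frac1{1-G_\nu},\qquad\omega'=\frac1{1-G_{\nu'}}.$$
Both functions equal $1$ at $0$ and exceed $1$ on $(0,1)$. Primes on $\omega$, $\Omega$ and $\psi$ always refer to $\nu'$.

**Lemma 4.1.** *Let $\psi,\psi'$ be the influence functions of the same $u$, and put $z=\psi'-\psi$. For all real $\beta,\tau,\gamma$,*
$$(1+\gamma)\|\psi\|^2-\|\psi'\|^2=\gamma\|\psi\|^2+\langle z,M\psi\rangle+\langle z,Nz\rangle,\tag{6}$$
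*where $M=\beta(\Omega'-\tau\Omega)-2I$ and $N=\beta\Omega'-I$. If (A7) holds, $\beta>1$ and*
$$\gamma\ge\sup_{0\le\lambda<1}\frac{\big(\beta\omega'(\lambda)-\beta\tau\omega(\lambda)-2\big)^2}{4(\beta\omega'(\lambda)-1)},\tag{7}$$
*then $\Sigma_{\nu'}\preceq(1+\gamma)\Sigma_\nu$.*

*Proof.* By (5), $z$ is orthogonal to $V$, and $V$ contains $\Omega\psi$ and $\Omega'\psi'$. Therefore
$$\langle z,\Omega\psi\rangle=0,\qquad\langle z,\Omega'(\psi+z)\rangle=0.\tag{8}$$
The left side of (6) equals $\gamma\|\psi\|^2-2\langle z,\psi\rangle-\|z\|^2$. Add $\beta$ times the second expression in (8) and subtract $\beta\tau$ times the first. This gives (6).

Under (A7), $M$ and $N$ are commuting self-adjoint operators, and $N\succeq(\beta-1)I$. The right side of (6) equals
$$\big\|N^{1/2}z+\tfrac12N^{-1/2}M\psi\big\|^2+\big\langle\psi,(\gamma I-\tfrac14M^2N^{-1})\psi\big\rangle .$$
By (7) and the spectral theorem, this is non-negative. ∎

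The parameter $\tau$ is what removes the spectral gap from the comparison. For fixed lengths $m<m'$, both $\omega$ and $\omega'$ have a pole at $\lambda=1$. The choice $\tau=m/m'$ cancels these poles in the numerator of (7).

The next lemma produces directions in which a change of length is harmful.

**Lemma 4.2.** *Assume (A7). Suppose $V=\{f\in\mathcal S:f\perp e\}$, where $\mathcal S\subset\mathcal H$ is a finite-dimensional $K$-invariant subspace and $e\in\mathcal S$. Let $\psi\in\mathcal S$ be orthogonal to $e$ and $\Omega e$, but not to $\Omega'e$. Then $u=\Phi^*\psi$ satisfies*
$$u^T\mathcal I^{-1}u=u^T\Sigma_\nu u<u^T\Sigma_{\nu'}u .$$

*Proof.* Self-adjointness gives $\psi\in V$, $\Omega\psi\in V$ and $\Omega'\psi\notin V$. So $\psi=\Phi\mathcal I^{-1}u$ is the influence function under $\nu$ but not under $\nu'$. The difference $z=\psi'-\psi$ is non-zero and orthogonal to $V$. Hence $\|\psi'\|^2=\|\psi\|^2+\|z\|^2>\|\psi\|^2$. ∎

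## 5 Properties of the Constant

Denote the ratio in (3) by $J_\tau(b,s)$. At the optimal $b$ it attains its maximum at two points, where $br_\tau-2$ has opposite signs. Section 6 uses both points.

**Lemma 5.1.** *For $0\le\tau<1$, the function $r_\tau$ increases from $1/2$ to $1$. There are $b_\tau\in(2,4)$ and $s_\tau\in(0,\infty)$ such that $b_\tau r_\tau(s_\tau)<2$ and*
$$\gamma(\tau)=\max_sJ_\tau(b_\tau,s)=J_\tau(b_\tau,s_\tau)=J_\tau(b_\tau,\infty)>0 .$$
*Furthermore $\gamma(\tau)\le(1-\tau)\gamma_*$, and $\gamma(\tau)\to\gamma_*$ as $\tau\to0$.*

*Proof.* Let $\sigma(s)=s/(1-e^{-s})=\frac s2+\frac s2\coth\frac s2$. Since
$$(x\coth x)''=2(x\coth x-1)/\sinh^2x>0,$$
the derivative $\dot\sigma$ increases from $1/2$ to $1$ on $(0,\infty)$. Also
$$r_\tau(s)=\frac{\sigma(s)-\sigma(\tau s)}{s-\tau s}=\frac1{1-\tau}\int_\tau^1\dot\sigma(vs)\,dv .$$
This proves the first claim and shows that $r_\tau\ge r_0$.

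With $J_\tau(b,0)=0$, the function $J_\tau$ is continuous on $[2,4]\times[0,\infty]$. Define
$$J_\tau^+(b)=J_\tau(b,\infty)=\frac{(b-2)^2}{4(b/(1-\tau)-1)},\qquad J_\tau^-(b)=\max_s\frac{(2-br_\tau(s))_+^2}{4(bw_\tau(s)-1)} .$$
As $r_\tau$ increases and $w_\tau$ decreases in $s$, we have $\max_sJ_\tau=\max(J^+_\tau,J^-_\tau)$.

Both functions are continuous in $b$. The first increases strictly from $J^+_\tau(2)=0$. The second is non-increasing, with $J^-_\tau(2)>0=J^-_\tau(4)$. So they cross at a single point $b_\tau\in(2,4)$, where their common value is $\gamma(\tau)>0$. Take for $s_\tau$ a maximizer in $J^-_\tau(b_\tau)$. The same monotonicity gives, for every $b\in[2,4]$,
$$\min\big(J^+_\tau(b),J^-_\tau(b)\big)\le\gamma(\tau)\le\max\big(J^+_\tau(b),J^-_\tau(b)\big).\tag{9}$$

From $r_\tau\ge r_0$ and $bw_\tau-1\ge(bw_0-1)/(1-\tau)$ we get $J^\pm_\tau(b_0)\le(1-\tau)\gamma_*$. Evaluating at $s=\infty$ and at $s=s_0$ gives $\liminf_{\tau\to0}J_\tau^\pm(b_0)\ge\gamma_*$. The last two claims now follow from (9) with $b=b_0$. ∎

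**Lemma 5.2.** $0.031<\gamma_*<1/32$.

The proof is an elementary calculation, given in the Appendix.

## 6 Construction of Extremal Models

We make the right side of (6) nearly vanish by using eigenfunctions at the two points of Lemma 5.1. A third, very slow eigenfunction lets us satisfy both constraints (8) at negligible cost.

**Lemma 6.1.** *Fix $m<m'$. For large $p$ there are a two-parameter family on $\{\pm1\}^p$ and a vector $u$ such that, with the Gibbs sampler,*
$$u^T\Sigma_{m'}u\,/\,u^T\Sigma_mu\to1+\gamma(m/m')\qquad(p\to\infty).$$

*Proof.* Put $\tau=m/m'$, $b=b_\tau$ and $\gamma=\gamma(\tau)$. Let $(W_1,R_1)$ and $(W_2,R_2)$ be the values of $(w_\tau,r_\tau)$ at $s_\tau$ and at $\infty$. For $i=1,2$ define
$$t_i=\frac{2-bR_i}{2(bW_i-1)},\qquad E_i=W_it_i^2+R_it_i .$$
We have $t_1>0$, so $E_1>0$. We also have $R_2=1$ and $-1<W_2t_2<0$, so $E_2<0$. Let $\kappa_*\in(0,1)$ solve $\kappa_*E_1+(1-\kappa_*)E_2=0$. By Lemma 5.1,
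$$1+\gamma-(1+t_i)^2+bE_i=\gamma-\frac{(bR_i-2)^2}{4(bW_i-1)}=0 .$$
Averaging these two identities gives
$$\kappa_*(1+t_1)^2+(1-\kappa_*)(1+t_2)^2=1+\gamma.\tag{10}$$

Take the uniform carrier and $\theta^*=0$, so that $\mathcal H$ and $K$ do not depend on $\phi$. Let $f_0,f_1,f_2$ be parities of orders $1$, $\lceil(1-e^{-s_\tau/m'})p\rceil$ and $p$. For large $p$ they are orthonormal. The eigenvalues of $f_0$ and $f_2$ are $1-1/p$ and $0$, and that of $f_1$ tends to $e^{-s_\tau/m'}$.

For $\kappa\in[0,1]$ put
$$\psi=p^{-1/4}f_0+\sqrt\kappa\,f_1+\sqrt{1-\kappa}\,f_2,\qquad z=z_0f_0+t_1\sqrt\kappa\,f_1+t_2\sqrt{1-\kappa}\,f_2,$$
where $z_0$ is determined by $\langle z,\Omega_m\psi\rangle=0$. The eigenvalue of $\Omega_m$ on $f_0$ is asymptotic to $p/m$, and those on $f_1,f_2$ stay bounded. Hence $z_0$ is continuous in $\kappa$ and is $\mathcal O(p^{-3/4})$ uniformly.

Given this choice, the second constraint in (8) is equivalent to
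$$\frac{\langle z,\Omega_{m'}z\rangle+\langle z,(\Omega_{m'}-\tau\Omega_m)\psi\rangle}{1-\tau}=0.\tag{11}$$
On an eigenfunction with eigenvalue $e^{-s/m'}$, the two operators in (11), divided by $1-\tau$, act as $w_\tau(s)$ and $r_\tau(s)$. So $f_0$ contributes
$$\mathcal O(p)\,z_0^2+\mathcal O(p^{-1/4}|z_0|)=\mathcal O(p^{-1/2}).$$
The left side of (11) is thus a continuous function of $\kappa$ that converges uniformly to $\kappa E_1+(1-\kappa)E_2$. For large $p$ it has a root $\kappa_p$, and $\kappa_p\to\kappa_*$. Fix $\kappa=\kappa_p$.

Now let $\phi_1,\phi_2$ be a basis of the orthogonal complement of $z$ in $\mathrm{span}(f_0,f_1,f_2)$, and let $u=\Phi^*\psi$. The constraints (8) say that $\Omega_m\psi$ and $\Omega_{m'}(\psi+z)$ lie in $V$. Also $\Phi^*z=0$. By Lemma 3.3, $\psi$ and $\psi+z$ are the influence functions of $u$ under $m$ and $m'$. Finally $\|\psi\|^2\to1$, and $\|\psi+z\|^2\to1+\gamma$ by (10). ∎

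## 7 Proofs of the Main Results

*Proof of Theorem 2.1.* Apply Lemma 4.1 with $\tau=m/m'$ and $\beta=b_\tau/(1-\tau)$. The substitution $\lambda^{m'}=e^{-s}$ turns the ratio in (7) into $J_\tau(b_\tau,s)$, which is at most $\gamma(\tau)$. Lemma 6.1 gives sharpness, and Lemmas 5.1 and 5.2 give the remaining statements. ∎

*Proof of Theorem 2.2.* A geometric compound with stopping probability $\tau$ has generating function $G_{\nu'}=\tau G_\nu/(1-(1-\tau)G_\nu)$. Equivalently,
$$\omega'=\tau\omega+1-\tau.\tag{12}$$

(1) We may assume $\tau<1$. As an identity of power series, (12) gives $\Omega'=\tau\Omega+(1-\tau)I$. Take $\beta=2/(1-\tau)$ and $\gamma=0$ in (6). Then $M=0$, so
$$\|\psi\|^2-\|\psi'\|^2=\beta\langle z,\Omega'z\rangle-\|z\|^2 .$$
With $f=\Omega'z$ and $Q=G_{\nu'}(K)$,
$$2\langle z,\Omega'z\rangle-\|z\|^2=\langle f-Qf,\,f+Qf\rangle=\|f\|^2-\|Qf\|^2\ge0 .$$
Since $\beta\ge2$, it follows that $\|\psi'\|\le\|\psi\|$.

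(2) Use the uniform carrier and $\theta^*=0$. Let $\lambda_1\ne\lambda_2$ be rationals in $(0,1)$. On a suitable cube there are three parities with eigenvalues $0,\lambda_1,\lambda_2$. Let $\mathcal S$ be their span and $e$ their sum, and let $\phi$ be a basis of $\mathcal S\cap e^\perp$.

By Lemma 4.2, the hypothesis forces $\Omega'e\in\mathrm{span}(e,\Omega e)$. So $\omega'$ is an affine function of $\omega$ on $\{0,\lambda_1,\lambda_2\}$. As $\omega(0)=\omega'(0)=1$, the ratio $(\omega'-1)/(\omega-1)$ takes the same value at $\lambda_1$ and $\lambda_2$. By continuity, (12) holds on $[0,1)$ for some $\tau>0$.

It remains to exclude $\tau>1$. Take $d=1$, and let $\phi$ be the sum of the parities with eigenvalues $0$ and $\lambda_1$. Then
$$\Sigma_\nu=\frac{1+\ell^2}{(1+\ell)^2},\qquad\ell=1/\omega(\lambda_1)\in(0,1).$$
This expression is strictly decreasing in $\ell$. If $\tau>1$, then $\omega'(\lambda_1)>\omega(\lambda_1)$, so $\Sigma_{\nu'}>\Sigma_\nu$, contrary to the hypothesis.

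(3) The case $m=1$ is trivial. For $m\ge2$, let $\omega$ belong to the fixed length $m$ and $\omega'$ to the geometric law with mean $m$. With $\lambda^m=e^{-s}$,
$$\omega(\lambda)=\frac1{m(1-\lambda)}+\Big(1-\frac1m\Big)r_{1/m}(s),\qquad\omega'(\lambda)=\frac1{m(1-\lambda)}+1-\frac1m .$$
Hence $0\le\omega'-\omega\le1/2$. With $\tau=1$ and $\beta=8$, the ratio in (7) is at most $4/28=1/7$. ∎

*Proof of Theorem 2.3.* The invariance condition means $KV\subset V$. If it holds, then $L_mV\subset V$. Every influence function then lies in $V$ and equals $\Phi\mathcal I^{-1}u$, so $\Sigma_m=\mathcal I^{-1}$.

Suppose it fails, and treat $m\ge1$ as a real variable. The operator $L=I-K^m$ is norm-differentiable in $m$, with $dL/dm=Lf(K)$, where
$$f(\lambda)=\frac{-\lambda^m\log\lambda}{1-\lambda^m},\qquad f(0)=0 .$$
The function $f$ is strictly increasing, because $mf=s/(e^s-1)$ when $\lambda^m=e^{-s}$. The function $g(\lambda)=\log(1-\lambda^m)$ is strictly decreasing.

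For $v\in[1,2]$, let
$$P=L^{v/2}\Phi(\Phi^*L^v\Phi)^{-1}\Phi^*L^{v/2}$$
be the orthogonal projection onto $L^{v/2}V$, and put
$$T(v)=\mathrm{tr}\big[(\Phi^*L^v\Phi)^{-1}\Phi^*L^vf(K)\Phi\big].$$
By (4), $\log\det\Sigma_m=\log\det(\Phi^*L^2\Phi)-2\log\det(\Phi^*L\Phi)$. Differentiation gives
$$\frac d{dm}\log\det\Sigma_m=2T(2)-2T(1),$$
$$\frac{dT}{dv}=\mathrm{tr}\big[Pf(K)g(K)\big]-\mathrm{tr}\big[Pf(K)Pg(K)\big].$$

Let $e_1,\dots,e_d$ be an orthonormal basis of the range of $P$. Let $\mu$ be the joint spectral measure of $K\otimes I$ and $I\otimes K$ at the vector $\sum_je_j\otimes e_j$. It is a symmetric positive measure, and for bounded $f_1,f_2$,
$$\iint f_1(x)f_2(y)\,d\mu=\mathrm{tr}[Pf_1(K)Pf_2(K)].$$
Therefore
$$\frac{dT}{dv}=\frac12\iint\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)\,d\mu\le0 .$$
Equality would put $\mu$ on the diagonal. Then $\|PK-KP\|_{\rm HS}^2=\iint(x-y)^2d\mu=0$. So $L^{v/2}V$, and with it $V$, would be $K$-invariant. Hence $T(2)<T(1)$ for every $m$. ∎

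## 8 Example: Fully-visible Boltzmann Machines

Given a graph $\mathcal G$ on $p$ units, consider
$$p_\theta(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{ij\in\mathcal G}W_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^p,$$
with all biases $h_i$ and all weights on $\mathcal G$ unknown. Call a neighbour $k$ of $i$ *active* if $W^*_{ik}\ne0$.

**Theorem 8.1.** *For the Gibbs sampler, $\Sigma_m=\mathcal I^{-1}$ for all $m$ if the following three conditions hold. If any of them fails, no two of the matrices $\Sigma_m$ are equal.*

1. *Every unit has at most two active neighbours.*
2. *Each active neighbour of a unit is adjacent to all other neighbours of that unit.*
3. *A unit with two active neighbours and a further neighbour has $h_i^*=0$.*

*Proof.* By Theorem 2.3, we must decide when $K$ preserves $U=\mathrm{span}\{1,\ x_i,\ x_ix_j:ij\in\mathcal G\}$. Put $T_i=\tanh(h_i^*+\sum_kW^*_{ik}x_k)$ and expand it in multilinear monomials. We have
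$$p(I-K)x_i=x_i-T_i,\qquad p(I-K)(x_ix_j)=2x_ix_j-x_jT_i-x_iT_j .$$
If $T_i\in U$, then every monomial of $x_jT_i$ outside $U$ contains $x_j$. No monomial of $x_iT_j$ contains $x_j$, so such monomials cannot cancel. Invariance is therefore equivalent to
$$T_i\in U\ \text{ for all }i,\qquad x_jT_i\in U\ \text{ for all neighbours }j\text{ of }i.\tag{13}$$

Assume (13). If $k$ is an active neighbour of $i$, then $T_i$ is strictly monotone in $x_k$, so the coefficient of $x_k$ is non-zero. For another neighbour $j$, the monomial $x_jx_k$ then occurs in $x_jT_i$. This gives condition 2.

Now let $i$ have active neighbours $k,l$ and any third neighbour $j$. By (13), $T_i$ has degree at most two and no $x_kx_l$ term. Its mixed difference in $(x_k,x_l)$ thus vanishes identically. With $y=h_i^*+\sum_{q\ne k,l}W^*_{iq}x_q$, that difference is
$$2\sinh2y\left[\frac1{\cosh2y+\cosh2(W^*_{ik}+W^*_{il})}-\frac1{\cosh2y+\cosh2(W^*_{ik}-W^*_{il})}\right].$$
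The bracket is non-zero because $W^*_{ik}W^*_{il}\ne0$. So $y\equiv0$, which gives conditions 1 and 3.

Conversely, assume conditions 1–3. Suppose first that $i$ has two active neighbours $k,l$ and no other neighbour. Then $kl\in\mathcal G$, and the functions in (13) depend only on $(x_k,x_l)$, so they lie in $U$. In every other case $T_i$ is a function of at most one spin, or an odd function of two. It is then affine in the active neighbours, and condition 2 gives (13). ∎

If all weights on $\mathcal G$ are non-zero, the chain length is therefore irrelevant exactly when every component of $\mathcal G$ is a vertex, an edge or a triangle. If $\mathcal G$ is complete and $p\ge4$, it is irrelevant exactly when the active edges form disjoint paths and cycles, with zero bias at each unit that meets two of them. These include the zero-field chains whose dynamics Glauber solved [16].

The experiment in [2] uses
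$$p_\theta(x)\propto\exp\big(\theta^{(1)}x_1+\theta^{(2)}x_1x_2+\theta^{(3)}x_2\big),\qquad x\in\{0,1\}^2 .$$
Up to recoding, this is a single edge. Hence $\Sigma_2=\Sigma_4=\mathcal I^{-1}$, and in that model $m$ does not affect even the coefficient of the error.

The situation changes as soon as one bias of the same machine is known.

**Proposition 8.2.** *In this two-unit machine with the Gibbs sampler, let $\theta^{(3)}$ be known and let the true $\theta^{(2)}$ be non-zero. For every $m$ there is $u\in\mathbb R^2$ such that*
$$u^T\mathcal I^{-1}u=u^T\Sigma_mu<u^T\Sigma_{m'}u\qquad\text{for all }m'\ne m .$$

*Proof.* Here $\dim\mathcal H=3$, and $V$ is the orthogonal complement of
$$e=(1-x_1)\big(x_2-\mathbb P(x_2=1\mid x_1=0)\big).$$
Let $\tilde x_1,\tilde x_2$ be the standardized units and $\varrho$ their correlation, so that $0<|\varrho|<1$. The operator $K$ has eigenfunctions $\tilde x_1\pm\tilde x_2$ and $f=(-1)^{x_1+x_2}/p_{\theta^*}(x)$, with the distinct eigenvalues $(1\pm\varrho)/2$ and $0$. Since
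$$\langle e,\tilde x_1\rangle=0,\qquad\langle e,\tilde x_2\rangle>0,\qquad\langle e,f\rangle=-1,$$
the function $e$ has a non-zero component along each eigenfunction.

With $\lambda=e^{-2y}$, the curve $\lambda\mapsto\big((1-\lambda^m)^{-1},(1-\lambda^{m'})^{-1}\big)$ has slope
$$\frac{m'\sinh^2(my)}{m\sinh^2(m'y)} .$$
This is strictly monotone in $y$, because $x\coth x$ is increasing. So no three points of the curve are collinear, and $e,\Omega_me,\Omega_{m'}e$ are linearly independent. Choose $\psi\ne0$ orthogonal to $e$ and $\Omega_me$, and apply Lemma 4.2 with $\mathcal S=\mathcal H$. ∎

In this four-state model, every chain length is thus the unique best one for some linear combination of the parameters.

## References

[1] G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation* 14, 2002.

[2] B. Jiang, T.-Y. Wu and W. H. Wong. Convergence of contrastive divergence with annealed learning rate in exponential family. arXiv:1605.06220, 2016.

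[3] B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics* 46, 2018.

[4] P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024. arXiv:2510.13438.

[5] Y. Bengio and O. Delalleau. Justifying and generalizing contrastive divergence. *Neural Computation* 21, 2009.

[6] M. Berglund and T. Raiko. Stochastic gradient estimate variance in contrastive divergence and persistent contrastive divergence. arXiv:1312.6002, 2013.

[7] A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation* 18, 2006.

[8] P. Liang and M. I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. *ICML*, 2008.

[9] Y. Li, A. Kirchmeyer, A. Mehta, Y. Qin, B. Dadachev, K. Papineni, S. Kumar and A. Risteski. Promises and pitfalls of generative masked language modeling. arXiv:2407.21046, 2024.

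[10] K. V. Mardia, J. T. Kent, G. Hughes and C. C. Taylor. Maximum likelihood estimation using composite likelihoods for closed exponential families. *Biometrika* 96, 2009.

[11] A. J. Baddeley. Time-invariance estimating equations. *Bernoulli* 6, 2000.

[12] W. Kruskal. When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Annals of Mathematical Statistics* 39, 1968.

[13] J. Szroeter. Exact finite-sample relative efficiency of suboptimally weighted least squares estimators in models with ordered heteroscedasticity. *Journal of Econometrics* 64, 1994.

[14] J. Bryan, H. Zhou and D. Li. A compromise criterion for weighted least squares estimates. arXiv:2404.00753, 2024.

[15] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS* 6, 1955.

[16] R. J. Glauber. Time-dependent statistics of the Ising model. *Journal of Mathematical Physics* 4, 1963.

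[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix

### Proof of Lemma 3.1

The operators $Q_\theta$ satisfy (A5), and they satisfy (A4) with $\zeta$ multiplied by the mean of $\nu$. In particular $F$ is continuous. Invariance of $p_\theta$ gives
$$F(\theta)=\int(I-Q_\theta)\phi\;(p_{\theta^*}-p_\theta).$$
By (A1), $p_\theta/p_{\theta^*}=1+\Phi(\theta-\theta^*)+\mathcal O(\|\theta-\theta^*\|^2)$ uniformly in $x$. Replacing $Q_\theta$ by $Q_{\theta^*}$ changes the integral by $\mathcal O(\|\theta-\theta^*\|^2)$. This proves the expansion. Together with $v^TA_\nu v\ge(1-\alpha)v^T\mathcal Iv$, it proves the drift inequality near $\theta^*$.

By compactness, it remains to show that $(\theta^*-\theta)\cdot F(\theta)>0$ for $\theta\ne\theta^*$. Let $q=p_{\theta^*}Q_\theta$, and write $D$ for Kullback–Leibler divergence. Since $\log(p_{\theta^*}/p_\theta)$ equals $(\theta^*-\theta)\cdot\phi$ up to a constant,
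$$(\theta^*-\theta)\cdot F(\theta)=\big[D(p_{\theta^*}\|p_\theta)-D(q\|p_\theta)\big]+D(q\|p_{\theta^*}).$$
All density ratios here are bounded. The bracket is Hinton's contrastive divergence [1], which is non-negative by data processing. So the right side can vanish only if $q=p_{\theta^*}$. In that case $f=p_{\theta^*}/p_\theta-1$ satisfies $\langle f,Q_\theta f\rangle=\|f\|^2$ in $\mathcal L_2(p_\theta)$. Then (A5) gives $f=0$, and (A3) gives $\theta=\theta^*$. ∎

### Proof of Lemma 3.2

The statement about $\tilde\theta_n$ is the central limit theorem.

Condition on the data. Fix $\vartheta\in\Theta$ and $\epsilon\ge0$, and put $\Delta_t=\|\theta_t-\vartheta\|$. We claim that $\limsup\Delta_t\le\epsilon/a$ almost surely on the event that
$$(\theta_t-\vartheta)\cdot F_n(\theta_t)\le-a\Delta_t^2+\epsilon\Delta_t\quad\text{for all large }t.\tag{14}$$

To see this, let
$$\xi_t=2\eta_t(\theta_t-\vartheta)\cdot\big(g_{\rm cd}(\theta_t)-F_n(\theta_t)\big)+\eta_t^2\|g_{\rm cd}(\theta_t)\|^2 .$$
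By (A1), (A2), (A6) and martingale convergence, $\sum\xi_t$ converges almost surely. So $S_t=\sum_{s\ge t}\xi_s\to0$. The projection is non-expansive, and $2\epsilon\Delta\le a\Delta^2+\epsilon^2/a$. Hence (14) gives, for large $t$,
$$\Delta_{t+1}^2\le\Delta_t^2-a\eta_t(\Delta_t^2-\epsilon^2/a^2)+\xi_t .$$
The sequence $y_t=\Delta_t^2-\epsilon^2/a^2+S_t$ then satisfies $y_{t+1}\le(1-a\eta_t)y_t+a\eta_tS_t$. Since $\eta_t\to0$ and $\sum\eta_t=\infty$, we get $\limsup y_t\le0$. This proves the claim.

The functions $(I-Q_\theta)\phi$ are bounded and uniformly Lipschitz in a bounded Euclidean parameter. Such a class is Donsker [17, Theorem 19.5 and Example 19.7]. Thus $Z_n=F_n-F$ satisfies $\epsilon_n:=\sup_\Theta\|Z_n\|=\mathcal O_P(n^{-1/2})$, and $\sqrt nZ_n$ is asymptotically equicontinuous.

By Lemma 3.1, (14) holds with $\vartheta=\theta^*$ and $\epsilon=\epsilon_n$. So $\theta_t$ eventually stays in the ball $B_n$ of radius $\epsilon_n/a+n^{-1/2}$ about $\theta^*$. On $B_n\cap\Theta$,
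$$F_n(\theta)+A_\nu(\theta-\tilde\theta_n)=\big[F(\theta)+A_\nu(\theta-\theta^*)\big]+\big[Z_n(\theta)-Z_n(\theta^*)\big].$$
By Lemma 3.1 and equicontinuity, the supremum $\epsilon_n'$ of the norm of the right side is $o_P(n^{-1/2})$.

With probability tending to one, $\tilde\theta_n\in\Theta$. Then (14) holds with $\vartheta=\tilde\theta_n$ and $\epsilon=\epsilon'_n$, so $\limsup_t\|\theta_t-\tilde\theta_n\|\le\epsilon_n'/a$. Convexity of the norm and $\sum\eta_t=\infty$ give the same bound for $\bar\theta_t$. ∎

### Proof of Lemma 5.2

We use (9) with $\tau=0$ and $b=2.42$. First,
$$J_0^+(b)=0.1764/5.68\in(0.031,\,1/32).$$
At $s=1.1$ we have $br_0(s)<2$ and $J_0(b,s)=0.03118\ldots$, so $J_0^-(b)>0.031$. It remains to show that $J_0(b,s)<1/32$ for $0<s<\infty$.

Put
$$y=2r_0(s)-1=\coth\frac s2-\frac2s=\sum_{k\ge1}\frac{4s}{s^2+4\pi^2k^2}.$$
Then $y\in(0,1)$ increases with $s$, and the series gives $y_0(s):=s/6-s^3/360\le y\le s/6$. Since $w_0=r_0+1/s$, the required inequality is
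$$s\,\Gamma(y)<2.42,\qquad\Gamma(y)=4.7828-16.5044\,y+11.7128\,y^2 .$$
The polynomial $\Gamma$ is convex, and it decreases on $[0,1/2]$.

*Case $s\ge3$.* Here $y\ge y_0(3)=0.425$. Both $\Gamma(0.425)$ and $\Gamma(1)$ are negative, so $\Gamma(y)<0$.

*Case $2\le s\le3$.* Here $14/45\le y\le1/2$, so $\Gamma(y)\le\Gamma(14/45)<0.8$ and $s\Gamma(y)<2.4$.

*Case $s\le2$.* Here $s\Gamma(y)\le P(s):=s\Gamma(y_0(s))$. On $[0,2]$,
$$P''(s)\le-5.5+1.953s+(0.551s^2-0.216s^3)+0.004s^5\le-5.5+3.91+0.54+0.13<0 .$$
Direct evaluation gives $P(1.125)<2.417$, $0<P'(1.125)<0.005$ and $P'(1.13)<0$. By concavity, the maximum of $P$ on $[0,2]$ is attained in $[1.125,1.13]$ and is less than $2.417+0.005^2<2.42$. ∎
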